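# An Entropy Sweep Determines a Dec-POMDP up to Its Hidden Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

Under high entropy regularization, the policy gradient of a Dec-POMDP has a unique stationary policy, which respects all symmetries but is close to uniform. We determine exactly how much of the Dec-POMDP these policies retain. Their logits lie in a subspace $L$, which can be smaller than the space of symmetry-equivariant logits, and they satisfy no polynomial identity that fails on $L$. We then prove that one scalar function, the entropy relative to uniform play as a function of the entropy coefficient, is a complete invariant. Two Dec-POMDPs, of any sizes, horizons and numbers of agents, have the same entropy curve if and only if a linear bijection between their subspaces $L$ preserves all Kullback–Leibler divergences and all differences of returns. Among Dec-POMDPs in which $L$ is the whole equivariant space, the self-play curve determines the return of every symmetry-equivariant policy up to relabeling, including optimal policies that high entropy training never finds. In matrix games, the persistent ties of the high-entropy policy are exactly the classes of Weisfeiler–Leman color refinement. These results concern exact values, and we show that exponentially many digits can be needed.

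## 1 Introduction

Independently trained teams often fail to cooperate because they break the symmetries of their task in different ways [11]. Forkel, Ruhdorfer, Beukman, Bulling and Foerster [9] proved that an entropy bonus prevents this. Once the entropy coefficient $\alpha$ is large enough, the tabular policy gradient flow has a single limit, which is equivariant under all symmetries of the Dec-POMDP. They recommend sweeping $\alpha$ over a wide range, and they plot the self-play (SP) return along such sweeps. They also give games in which the optimal equivariant policy cannot be learned this way.

The limit can have more symmetry than the task. Consider the one-round game with common payoff matrix

$$
\begin{bmatrix}2&7&6\\9&5&1\\4&3&8\end{bmatrix}. \tag{1}
$$

The entries are distinct, so there is no symmetry to break, and the optimal equivariant policy earns $9$. But all rows and columns sum to $15$, so the high-entropy policy is exactly uniform and earns $5$. Above the threshold, a sweep cannot tell this game from one with constant payoff.

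This raises a converse question: *which symmetries does the high-entropy policy have, and how much of the Dec-POMDP can be read off from a sweep?* One might expect very little, since the sweep traces a single curve in a policy space of enormous dimension.

**Our contribution for general Dec-POMDPs:** We show that every polynomial identity satisfied along the sweep comes from integer linear relations between logits. These relations define a subspace $L$ (Theorem 3.1). The entropy curve alone determines the returns and divergences of all policies with logits in $L$, up to a linear change of coordinates and an additive constant in the return. It carries no other information (Theorem 3.2). This holds for every Dec-POMDP, and requires neither the policies nor the structure of the Dec-POMDP to be known. When $L$ is the whole equivariant space, the SP curve determines the quotient of the Dec-POMDP by its symmetries (Theorem 3.3).

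**Our contribution for matrix games:** We identify the ties of the high-entropy policy with the classes of color refinement. We also show that two symmetric matrices of the same size have the same SP curve exactly when they are fractionally isomorphic (Theorem 4.1).

## 2 Background

**Dec-POMDPs:** We use the finite Dec-POMDPs of [9], with $n$ agents, horizon $T$ and discount factor $\gamma\in(0,1]$. Each agent acts on its local action-observation history (AOH). We let $h$ range over the local AOHs of all agents, at times $t(h)<T$, that have positive probability under uniform play. The legal actions at $h$ form a set $\mathcal A(h)$.

The tabular softmax policy is $\pi_\theta(a|h)\propto e^{\theta(a|h)}$, where $\theta$ lies in

$$
\Theta:=\Big\{\theta\in\mathbb R^d:\ \sum_{a\in\mathcal A(h)}\theta(a|h)=0\text{ for all }h\Big\}.
$$

We write $J(\theta)$ for its expected discounted return, and $w_\theta(h):=\gamma^{t(h)}p_{\pi_\theta}(h)>0$ for the discounted probability of reaching $h$. The local $Q$-value of $a$ at $h$ is the expected discounted return from time $t(h)$ onwards, given $h$ and $a$. Centering these values at each $h$ gives a bounded map $Q:\Theta\to\Theta$.

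The policy gradient theorem reads

$$
dJ(\theta)[v]=g_\theta(Q(\theta),v),\qquad g_\theta(u,v):=\sum_h w_\theta(h)\operatorname{Cov}_{a\sim\pi_\theta(\cdot|h)}\big(u(a|h),v(a|h)\big). \tag{2}
$$

The form $g_\theta$ is an inner product on $\Theta$.

**Symmetries:** A Dec-POMDP symmetry relabels states, local actions and local observations so that all data of the model are preserved [9, 11]. The group $\Phi$ of symmetries permutes the pairs $(h,a)$, and $Q$ commutes with this action. The policy $\pi_\theta$ is symmetry-equivariant exactly when $\theta$ lies in the fixed space $\Theta^\Phi$.

**Entropy Regularized Policy Gradients:** The $(h,a)$ component of the vector field of [9] is $w_\theta(h)\pi_\theta(a|h)$ times the deviation of $(Q(\theta)-\alpha\theta)(a|h)$ from its mean under $\pi_\theta(\cdot|h)$. Hence $\theta$ is *stationary* if and only if

$$
\theta=\beta\,Q(\theta),\qquad \beta:=1/\alpha. \tag{3}
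$$

By Theorem 3.1 of [9], there is a finite $\alpha'$ such that (3) has exactly one solution $\theta^\alpha$ for every $\alpha>\alpha'$. We call the least such $\alpha'\geq0$ the *entropy threshold*.

**Sweeps:** Define

$$
D(\theta\|\xi):=\sum_h w_\theta(h)\operatorname{KL}\big(\pi_\theta(\cdot|h)\,\|\,\pi_\xi(\cdot|h)\big),\qquad K(\theta):=D(\theta\|0).
$$

For $\gamma=1$, $D$ is the KL divergence between the two trajectory distributions. The number $K(\theta)$ is the expected discounted amount by which the entropy of $\pi_\theta$ falls short of that of uniform play.

**Definition 2.1.** The *entropy curve* and the *SP curve* are the functions $\alpha\mapsto K(\theta^\alpha)$ and $\alpha\mapsto J(\theta^\alpha)$ on $(\alpha',\infty)$. Two Dec-POMDPs *share an entropy sweep* if, for infinitely many $\alpha>0$, they have stationary points with the same value of $K$. They *share an SP sweep* if the same holds for $J$.

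A shared sweep may lie below the thresholds and may use symmetry-breaking policies. When we compare two Dec-POMDPs, a tilde marks the objects of the second.

## 3 Why an entropy sweep determines the Dec-POMDP up to its hidden symmetries

Call a subspace *rational* if it is cut out by linear equations with integer coefficients. Call a subspace $V\subseteq\Theta$ *invariant* if $Q(V)\subseteq V$. The space $\Theta^\Phi$ is both. We define

$$
L:=\text{the intersection of all rational invariant subspaces of }\Theta .
$$

Equivalently, start from $L_0=\{0\}$ and let $L_{k+1}$ be the smallest rational subspace containing $L_k$ and $Q(L_k)$. This reaches $L$ in at most $d$ steps, without solving (3).

We have $L\subseteq\Theta^\Phi$. A *hidden symmetry* is an integer linear relation between logits that holds on $L$ but not on $\Theta^\Phi$. In the game (1), $L=\{0\}$ and $\Theta^\Phi=\Theta$.

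Relations other than equalities of logits have to be included. Suppose two agents pick $a,b\in\{0,1,2\}$, a third picks $s=\pm1$, and the reward is

$$
a+b+s\,\big(\mathbf 1[a=b=1]-\mathbf 1[a=0,\ b=2]\big).
$$

This game has no nontrivial symmetry. Yet the third agent is indifferent for all $\alpha>\alpha'$, because $e^{\beta}e^{\beta}=e^{0}e^{2\beta}$.

Our first theorem says that nothing else can happen. Intuitively, (3) equates logits with rational functions of their exponentials, which makes the solution curve too transcendental to satisfy any further identity. We prove it in Appendix A.

**Theorem 3.1.** *In every Dec-POMDP, $\theta^\alpha\in L$ for all $\alpha>\alpha'$. For every real polynomial $P$ in the action probabilities, the following are equivalent:*

1. *For infinitely many $\alpha>0$, $P$ vanishes at some stationary policy.*
2. *$P(\pi_{\theta^\alpha})=0$ for all $\alpha>\alpha'$.*
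3. *$P(\pi_\theta)=0$ for all $\theta\in L$.*

Thus, outside a finite set of $\alpha$, two actions are tied under $\pi_{\theta^\alpha}$ exactly when their logits agree on $L$. The natural policy gradient iteration $\theta_{k+1}=\theta_k+\eta_k(Q(\theta_k)-\alpha_k\theta_k)$ from $\theta_0=0$ never leaves $L$. So no choice of its step sizes or entropy schedule separates two such actions.

**The entropy curve is a complete invariant:** The entropy involves the logarithms of the softmax normalizers, weighted by reach probabilities. Along a sweep, the logarithms of their irreducible factors turn out to be algebraically independent. The weights can therefore be read off from the sum. They determine $g_\theta$, and then (2) determines $J$. Appendix A makes this precise.

**Theorem 3.2.** *For any two Dec-POMDPs, the following are equivalent:*

1. *They share an entropy sweep.*
2. *Their entropy curves agree above both thresholds.*
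3. *There are a linear bijection $\sigma:L\to\tilde L$ and a constant $c$ such that, for all $\theta,\xi\in L$,*

$$
\tilde J(\sigma\theta)=J(\theta)+c,\qquad \tilde D(\sigma\theta\|\sigma\xi)=D(\theta\|\xi).
$$

*Any such $\sigma$ maps $\theta^\alpha$ to $\tilde\theta^\alpha$ above both thresholds. For (1) it suffices to have a match at more than $C$ values of $\alpha$, where $C$ depends only on the numbers of states, agents, actions and observations and on the horizons.*

The conclusion also follows if the expected discounted entropy itself is matched in place of $K$.

**What the SP curve determines:** An equivariant policy can be described as follows. For each $\Phi$-orbit $b$ of local AOHs, let $C_b$ be the set of orbits of pairs $(h,a)$ with $h\in b$. The policy is a free choice of a distribution $x_b$ on each $C_b$. Here $x_b(c)$ is the total probability, at any $h\in b$, of the actions $a$ with $(h,a)\in c$. We discard those $b$ with $|C_b|=1$.

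Let $\mu_b$ be the value of $x_b$ under uniform play, and let $W_b:=\sum_{h\in b}w_\theta(h)$. The *quotient* of the Dec-POMDP consists of the weighted sets $(C_b,\mu_b)$, together with $J$ and the $W_b$ as functions of $x=(x_b)_b$. Two quotients are *isomorphic* if they agree after renaming the indices $b$ and the elements of each $C_b$. We prove the next two statements in Appendix B.

**Theorem 3.3.** *If two Dec-POMDPs share an SP sweep, then their SP curves agree above both thresholds, and the sets of returns $J(L)$ and $\tilde J(\tilde L)$ are equal. Two Dec-POMDPs without hidden symmetries share an SP sweep if and only if their quotients are isomorphic.*

**Proposition 3.4.** *Suppose that the state records the whole history, and let $\Gamma$ be a group of relabelings preserving all data other than the rewards. For Lebesgue-almost every $\Gamma$-invariant reward function, there are no hidden symmetries.*

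In particular, among Dec-POMDPs without hidden symmetries, the SP curve determines the optimal equivariant return. In general the SP curve carries strictly less information about divergences than the entropy curve: Appendix D gives two Dec-POMDPs with equal SP curves and different entropy curves.

**Two illustrative toy examples:** In [9], high entropy training misses the optimal equivariant policy in two toy games. In both, that policy is a limit of policies with logits in $L$. Its return therefore equals $\sup_L J$, which the SP curve determines.

The first game has payoff matrix $\operatorname{diag}(3,3,2)$. Here $L$ is the line $\theta^1=\theta^2=z\,(1,1,-2)$. High entropy gives $z>0$, whereas the optimal equivariant return $2$ is approached as $z\to-\infty$.

The second is the cat/dog game of [12] with a reveal cost of $8$. Alice sees a pet and may signal "on" or "off", reveal it, or bail for $1$. Bob may guess the pet for $\pm10$, or bail for $1$. Let $V$ be the space of logits for which:

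- Alice ignores the pet and ties "on" with "off".
- Bob's logits, up to centering, are $s(0,0,1)$ after a signal, and $s(10,-10,1)$ on (right guess, wrong guess, bail) after a reveal.

This space is rational, invariant and three-dimensional. As coordinates, take $s$ and Alice's logits for "on" and "reveal" relative to "bail". Then $Q$ depends only on $s$. Its value at $s=0$ and its limits as $s\to\pm\infty$ are

$$
(1,-\tfrac23,-\tfrac{26}3),\qquad(1,0,1),\qquad(1,-1,-19).
$$

The first vector lies in $L$, so $s$ takes all real values on $L$, and the other two lie in $L$ as well. They are linearly independent, so $L=V$. Hence the policy "reveal, then guess correctly" is a limit of policies with logits in $L$.

## 4 Results for Matrix Games

Consider a two-agent one-round game with payoff matrix $R$. A partition of the rows and of the columns is *equitable* if every block has constant row sums and constant column sums. Color refinement, also called the one-dimensional Weisfeiler–Leman algorithm, finds the coarsest equitable partition in quasilinear time [10]. We call its classes *colors*.

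Two symmetric $m\times m$ matrices are *fractionally isomorphic* if, after permuting the indices of one of them, some partition of the indices is equitable for both and has the same block sums in both. For graphs this is the usual notion [18]. We prove the results of this section in Appendix C.

**Theorem 4.1.**

1. *For every $R$ and all but finitely many $\alpha>\alpha'$, two actions of an agent have the same probability under $\pi_{\theta^\alpha}$ if and only if they have the same color.*
2. *Two symmetric $m\times m$ matrices share an SP sweep if and only if they are fractionally isomorphic.*

For a graph, consider the game in which two agents are rewarded for naming adjacent vertices. Its SP curve distinguishes exactly those graphs on $m$ vertices that color refinement distinguishes.

**Limitation: The information can lie in very late digits:** Our theorems are statements about identifiability. They do not give a practical reconstruction method, and the following result shows that any method needs very precise data in the worst case.

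**Proposition 4.2.** *For every $k\ge1$ there are two symmetric matrices of size $3(k+1)$, with integer entries in $[-3,3]$, whose optimal equivariant returns are $2$ and $3$, and whose SP curves differ by at most $2\alpha^{-2^k}$ for all $\alpha\ge6$.*

In particular, expanding in $1/\alpha$ to an order polynomial in the size of the game cannot prove Theorem 4.1(2).

## 5 Related Work

The closest work is [9], which proves $\theta^\alpha\in\Theta^\Phi$. Theorem 3.1 replaces this inclusion by an exact description. The solutions of (3) are agent logit quantal response equilibria [16]. Expected return symmetries [17] enlarge $\Phi$ using Boltzmann policies at a fixed temperature, and [19] separates them by examples from symmetries that preserve the evaluation of all policies.

Identifiability under entropy regularization has been studied for MDPs [4] and for games [2, 14]. Those works observe policies in a model with known state and action spaces, and identify rewards under further conditions, such as a rank condition or access to several environments. We observe one number per entropy coefficient and characterize what is identified in every Dec-POMDP.

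That iterative computations preserve equitable partitions is well known [10], and it gives the easy halves of Theorem 4.1. Color refinement has been characterized by the homomorphism counts of all trees [5, 8]. It is also matched by layered message passing networks with scalar features [3], where linear independence of analytic functions is used layer by layer. Theorem 4.1 concerns a fixed point, for which there are no layers to induct on.

Our main tool is Ax's theorem [1]. Counting transcendence degrees for square systems of exponential equations, as in Lemma A.2, is a standard device in model theory [13, 15].

## 6 Conclusion

The high-entropy policies of a Dec-POMDP obey its symmetries and its hidden symmetries, and no further algebraic constraint. Their entropy curve is a complete invariant for the returns and divergences of the policies obeying the same constraints. This separates two ways in which high entropy training can miss the optimal equivariant policy. In the game (1), a hidden symmetry excludes that policy, and the curves contain no trace of it. In the toy games of [9], the curves determine its return and greedification fails to extract it. Finding conditions under which the extraction is stable remains open.

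## Appendix A: Proofs of Theorems 3.1 and 3.2

We use two published results, and then prove three auxiliary lemmas.

**Ax's theorem** ([1, Theorem 3], for the fraction field of the real-analytic functions on an interval). *Let $y_1,\dots,y_r$, with $r\ge1$, be real-analytic on an open interval. Suppose no nontrivial integer combination of them is constant. Then $\mathbb R(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.*

**O-minimality** [6, 7, 20]. Call a set *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. *Every definable subset of $\mathbb R$ is a finite union of points and intervals. The number of these is bounded in any definable family. Every definable family of nonempty sets has a definable choice function. Every definable function of one variable is analytic outside a finite set.*

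Throughout, $(V,F)$ is either $(\Theta,Q)$ or $(\Theta\times\tilde\Theta,\ Q\times\tilde Q)$. A function on $V$ is *exp-rational* if it is a ratio of real polynomials in the exponentials of the coordinates, with a denominator that has no zero on $V$. Action probabilities, reach probabilities, returns and the coordinates of $F$ are exp-rational. All exp-rational functions are definable, and so is $K$.

An *arc* is a real-analytic solution $\beta\mapsto\zeta(\beta)\in V$ of $\zeta=\beta F(\zeta)$ on an open subinterval of $(0,\infty)$. Its *hull* is the smallest rational subspace containing its image.

**Lemma A.1.** *If a definable set of solutions $(\beta,\zeta)$ contains infinitely many values of $\beta>0$, then it contains the graph of an arc.*

*Proof.* The set of these values is definable and infinite, so it contains an interval. Choose $\zeta(\beta)$ definably, and pass to a subinterval on which this choice is analytic. ∎

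Let $N$ be the hull of an arc. A basis of the lattice of integer points of $N$ gives linear coordinates $z_1,\dots,z_r$ on $N$. Every logit is an integer combination of them. The functions on $N$ in

$$
\Lambda:=\mathbb R[e^{\pm z_1},\dots,e^{\pm z_r}]
$$

form a Laurent polynomial ring. It has unique factorization, and its units are the nonzero multiples of monomials. Exp-rational functions restrict to ratios of elements of $\Lambda$.

**Lemma A.2.** *Let $f_1,\dots,f_k\in\Lambda$ be pairwise non-associate irreducible elements that are positive on $N$. Then, as functions along the arc,*

$$
\beta,\ e^{z_1},\dots,e^{z_r},\ \log f_1,\dots,\log f_k
$$

*are algebraically independent over $\mathbb R$. Every exp-rational function that vanishes on the arc vanishes on $N$, and $F(N)\subseteq N$.*

*Proof.* The integer combinations of the $z_j$ that are constant along the arc form a subgroup of $\mathbb Z^r$ with torsion-free quotient. After changing the lattice basis, which does not change $\Lambda$, we may therefore assume that $z_{s+1},\dots,z_r$ are constant along the arc and that no nontrivial integer combination of $z_1,\dots,z_s$ is.

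Extend the $z_j$ to linear functionals on $V$. Along the arc,

$$
z_j=\beta F_j,\qquad F_j:=z_j(F(\zeta(\beta)))\in E:=\mathbb R(e^{z_1},\dots,e^{z_s}). \tag{4}
$$

So the field $E(\beta)$ contains $z_1,\dots,z_s$ and their exponentials. Its transcendence degree is at least $s+1$, by Ax's theorem if $s\geq1$ and trivially if $s=0$. Hence $\beta,e^{z_1},\dots,e^{z_s}$ are algebraically independent.

Suppose $s<r$. The constant $z_r$ is nonzero, since otherwise the arc would lie in a smaller rational subspace. Then (4) gives $\beta=z_r/F_r\in E$, a contradiction. So $s=r$.

It follows that an element of $\Lambda$ that vanishes on the arc is zero. This proves the claim about exp-rational functions. If a linear functional $\ell$ vanishes on $N$, then $\ell\circ F$ vanishes on the arc, and hence on $N$. Thus $F(N)\subseteq N$.

Finally, suppose $\sum_i a_iz_i+\sum_j b_j\log f_j$ is constant along the arc, with integer coefficients. Then $e^{\sum_i a_iz_i}\prod_j f_j^{b_j}$ is constant along the arc, and hence in the fraction field of $\Lambda$. Unique factorization gives $b=0$, and then $a=0$.

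If $r+k\ge1$, Ax's theorem therefore applies to the $r+k$ functions $z_i$ and $\log f_j$. By (4), these functions and their exponentials lie in the field generated by the $r+k+1$ functions in the statement. Those generators must then be algebraically independent. The case $r+k=0$ is trivial. ∎

**Proof of Theorem 3.1.** The map $\beta Q$ sends $L$ continuously into a bounded subset of $L$. By Brouwer's theorem it has a fixed point in $L$, which for $\alpha>\alpha'$ is $\theta^\alpha$. So (3) implies (2), and clearly (2) implies (1).

Assume (1). By Lemma A.1, $P$ vanishes on an arc. By Lemma A.2, it vanishes on the hull of that arc. The hull is rational and invariant, so it contains $L$. ∎

For two Dec-POMDPs, call a rational subspace of $L\times\tilde L$ a *link* if $Q\times\tilde Q$ maps it into itself. Links have three properties:

- Intersections of links are links.
- A link projects onto $L$ and onto $\tilde L$, because its projections are rational and invariant.
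- A link contains $(\theta^\alpha,\tilde\theta^\alpha)$ for every $\alpha$ above both thresholds, by Brouwer's theorem.

We regard functions of $\theta$ or of $\tilde\theta$ as functions of $\zeta=(\theta,\tilde\theta)$.

**Lemma A.3.**

1. *If two Dec-POMDPs share an SP sweep, then $J=\tilde J$ on some link.*
2. *Let $\rho$ be exp-rational. Suppose that, for infinitely many $\alpha$, some pair of stationary points satisfies $K-\tilde K=\rho$. Then there is a link on which $D(\zeta\|\xi)=\tilde D(\zeta\|\xi)$ for all $\zeta,\xi$.*

*Proof.* In each case Lemma A.1 gives an arc in $\Theta\times\tilde\Theta$ on which the assumed equation holds. Let $N$ be its hull. By Lemma A.2, $N\cap(L\times\tilde L)$ is a link, so it suffices to prove the identities on $N$. For (1) this is immediate from Lemma A.2.

For (2), let $Z_h:=|\mathcal A(h)|^{-1}\sum_a e^{\zeta(a|h)}\in\Lambda$, for every local AOH $h$ of either Dec-POMDP. Let $f_1,\dots,f_k$ represent the irreducible factors of all the $Z_h$ up to units. They have no zeros on $N$, so we may take them positive. Then

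$$
\log Z_h=\sum_j n_{hj}\log f_j+\text{an affine function},
$$

with integers $n_{hj}\ge0$.

For smooth $\psi$ on $N$, put $B_\psi(\zeta,\xi):=\psi(\xi)-\psi(\zeta)-d\psi(\zeta)[\xi-\zeta]$. This is linear in $\psi$ and vanishes for affine $\psi$. The KL divergence between the two softmax distributions at $h$ is $B_{\log Z_h}(\zeta,\xi)$. Therefore

$$
D(\zeta\|\xi)-\tilde D(\zeta\|\xi)=\sum_j m_j(\zeta)\,B_{\log f_j}(\zeta,\xi), \tag{5}
$$

where the functions

$$
m_j:=\sum_h n_{hj}\,w_\theta(h)-\sum_{\tilde h}n_{\tilde hj}\,\tilde w_{\tilde\theta}(\tilde h)
$$

are exp-rational. Setting $\xi=0$ in (5) gives, along the arc,

$$
\sum_j m_j\log f_j=\sum_j m_j\Big(\log f_j(0)+\sum_i z_i\,\frac{\partial f_j/\partial z_i}{f_j}\Big)-\rho .
$$

By (4), the right side lies in $\mathbb R(\beta,e^{z_1},\dots,e^{z_r})$, as do the $m_j$. By Lemma A.2, the $\log f_j$ are algebraically independent over this field. Hence every $m_j$ vanishes on the arc, and therefore on $N$. Now (5) gives the claim. ∎

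**Proof of Theorem 3.2.** Assume (1), and let $N$ be the link from Lemma A.3(2) with $\rho=0$. If $(0,v)\in N$, then $\tilde D(v\|0)=D(0\|0)=0$. All weights are positive and $v$ is centered, so $v=0$. Likewise, $(v,0)\in N$ implies $v=0$. Since $N$ projects onto $L$ and $\tilde L$, it is the graph of a linear bijection $\sigma:L\to\tilde L$, and $\sigma$ preserves $D$.

The Hessian of $\xi\mapsto D(\theta\|\xi)$ at $\xi=\theta$ is $g_\theta$. Hence

$$
\tilde g_{\sigma\theta}(\sigma u,\sigma v)=g_\theta(u,v)\qquad(\theta,u,v\in L). \tag{6}
$$

Because $N$ is a link, $\tilde Q(\sigma\theta)=\sigma Q(\theta)$. By (2) and (6), $\tilde J\circ\sigma$ and $J$ have the same differential on $L$. This proves statement (3).

Now assume statement (3). Again (6) holds. Differentiating $\tilde J\circ\sigma=J+c$ and using (2) gives

$$
g_\theta\big(\sigma^{-1}\tilde Q(\sigma\theta)-Q(\theta),\,v\big)=0\qquad\text{for all }\theta,v\in L.
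$$

The first argument lies in $L$, so it is zero. Thus $\sigma$ maps stationary points in $L$ to stationary points, and $\sigma\theta^\alpha=\tilde\theta^\alpha$ above both thresholds. Taking $\xi=0$ gives statement (2), which implies statement (1).

For fixed sizes and horizons there are finitely many choices of observation functions, legal actions and supports of the distributions. For each choice, the sets of $\alpha$ at which a match occurs form a definable family, parametrized by the rewards, probabilities and discount factors. Its finite members have bounded cardinality, which gives $C$. ∎

The expected discounted entropy is $\sum_h w_\theta(h)\log|\mathcal A(h)|-K(\theta)$, and the first term is exp-rational. So Lemma A.3(2) also applies when this quantity is matched, which proves the remark after Theorem 3.2.

## Appendix B: Proofs of Theorem 3.3 and Proposition 3.4

**Proof of Theorem 3.3.** Suppose the Dec-POMDPs share an SP sweep. Lemma A.3(1) gives a link $N$ on which $J=\tilde J$. The first sentence of the theorem follows from the properties of links.

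Assume in addition that neither has hidden symmetries. For $c\in C_b$, let $\ell_c$ be the linear functional on $N$ giving the logit of the pairs in $c$. Put

$$
Z_b:=\sum_{c\in C_b}\mu_b(c)e^{\ell_c},\qquad Z:=\prod_b Z_b .
$$

Fix a base element $c_b\in C_b$ for each $b$. Since $N$ projects onto $\Theta^\Phi$, the functionals $\ell_c-\ell_{c_b}$, over all $b$ and all $c\in C_b\setminus\{c_b\}$, are linearly independent. Hence the functions

$$
y_c:=\frac{\mu_b(c)}{\mu_b(c_b)}\,e^{\ell_c-\ell_{c_b}}
$$

define a holomorphic submersion, and so an open map, on the complexification $N_{\mathbb C}$. With $S_b:=1+\sum_{c\in C_b\setminus\{c_b\}}y_c$, we have $x_b(c)=y_c/S_b$ and $Z_b=\mu_b(c_b)e^{\ell_{c_b}}S_b$.

*Step 1: $J$ depends on every $x_b$.* Let $Q_b(\theta)\in\Theta^\Phi$ be the part of $Q(\theta)$ supported on the orbit $b$. It is not identically zero on $\Theta^\Phi$. Otherwise the equivariant logits vanishing on $b$ would form a smaller rational invariant subspace. By (2),

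$$
dJ(\theta)[Q_b(\theta)]=W_b\operatorname{Var}_{x_b}\big(Q_b(\theta)\big). \tag{7}
$$

By analyticity, this is positive on a dense subset of $\Theta^\Phi$.

*Step 2: $J$ determines the zero set of $Z$.* The return is a polynomial in the free variables $x_b(c)$, $c\neq c_b$. By Step 1, it has some degree $k\ge1$ in the variables of a given $b$.

Regard $J$ as a rational function of $y$. On the hyperplane $S_b=0$, the function $S_b^kJ$ equals the part of the polynomial that is homogeneous of degree $k$ in these variables, evaluated with $y_c$ in place of $x_b(c)$. A nonzero homogeneous polynomial cannot vanish identically on an affine hyperplane that misses the origin. So $J$ has a pole along $S_b=0$, and is unbounded near each of its points.

Since the map to $y$ is open, the points of $N_{\mathbb C}$ near which $J$ is unbounded are exactly the zeros of $Z$. The same holds for $\tilde J$ and $\tilde Z$. As $J=\tilde J$ on $N$, the two agree as meromorphic functions on $N_{\mathbb C}$. So $Z$ and $\tilde Z$ have the same zeros.

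*Step 3: $Z=\tilde Z$.* Up to a unit, $Z$ is a product of distinct affine functions of $y$. Hence $dZ\ne0$ on a dense subset of its zero set. So $Z$ is squarefree as a complex Laurent polynomial in the exponentials of lattice coordinates of $N$, and so is $\tilde Z$.

By the Nullstellensatz, $Z=\lambda e^{\ell}\tilde Z$ for a constant $\lambda$ and a linear functional $\ell$. Since logits are centered, both $Z$ and $\tilde Z$ have value $1$ and differential $0$ at the origin. Hence $Z=\tilde Z$.

*Step 4: $Z$ determines the relabeling.* The exponents occurring in $Z$ are the vertices of a product of simplices, with one factor for each $b$. Fix a vertex, and use it to choose the base elements in both Dec-POMDPs.

The edges at this vertex are the vectors $\ell_c-\ell_{c_b}$. Two of them lie in a triangular face exactly when they belong to the same $b$. The ratio of the coefficients at the two ends of an edge is $\mu_b(c)/\mu_b(c_b)$. So $Z=\tilde Z$ gives a renaming under which $\mu_b=\tilde\mu_b$ and $x_b=\tilde x_b$ on $N$.

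Under this renaming $J=\tilde J$ as functions of $x$. Also $Q_b=\tilde Q_b$, because $N$ is a link. Then (7) and continuity give $W_b=\tilde W_b$. So the quotients are isomorphic.

Conversely, for equivariant policies $x,x'$ we have $D=\sum_b W_b(x)\operatorname{KL}(x_b\|x_b')$. An isomorphism of quotients therefore gives a map $\sigma$ as in Theorem 3.2(3), with $c=0$. It sends $\theta^\alpha$ to $\tilde\theta^\alpha$, so the SP curves agree. ∎

**Proof of Proposition 3.4.** The vector $Q(0)\in\Theta^\Gamma$ depends linearly on the $\Gamma$-invariant reward function. We show that this linear map is onto.

Given $v\in\Theta^\Gamma$, pay $\sum_i v(a^i|h^i)$ at each step, where $h^i$ and $a^i$ are the current local AOH and action of agent $i$. This is a $\Gamma$-invariant reward function, because the state records the history. Under uniform play, given $(h^i,a^i)$, the terms of the other agents and all later terms have mean zero. So $Q(0)=v$.

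There are only countably many proper rational subspaces of $\Theta^\Gamma$. For almost every reward function, $Q(0)$ lies in none of them. Since $Q(0)\in L\subseteq\Theta^\Phi\subseteq\Theta^\Gamma$, the three spaces then coincide. ∎

## Appendix C: Proofs of Theorem 4.1 and Proposition 4.2

**Proof of Theorem 4.1.** (1) The centered logits that are constant on colors form a rational invariant subspace. So actions of the same color have equal logits on $L$.

Conversely, put two actions of an agent in the same class if their logits agree on $L$. Let $a,a'$ be rows in the same class. Since $Q(L)\subseteq L$,

$$
\sum_c (R_{ac}-R_{a'c})\,e^{\theta^2(c)}=0\qquad\text{for all }\theta\in L.
$$

Exponentials of distinct linear functionals are linearly independent. So the rows $a$ and $a'$ have equal sums over each column class. The same argument applies to columns. The classes thus form an equitable partition, which refines the coarsest one. So the classes are the colors. Now apply Theorem 3.1 to the finitely many polynomials $\pi^i(a)-\pi^i(a')$.

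(2) Suppose $R$ and $\tilde R$ are fractionally isomorphic. After the permutation, $Q=\tilde Q$ and $J=\tilde J$ on the logits that are constant on the common partition. This space contains $\theta^\alpha$ and $\tilde\theta^\alpha$, so the SP curves agree.

Conversely, suppose the matrices share an SP sweep. By Lemma A.1, $J=\tilde J$ on an arc. In a one-round game the weights $w_\theta(h)$ are constant, so $dK(\theta)[v]=g_\theta(\theta,v)$. By (2) and (3), $dK/d\beta=\beta\,dJ/d\beta$ along the arc. Hence $K-\tilde K$ is constant on it. Intersecting the two links of Lemma A.3 gives a link $N$ on which $J=\tilde J$ and $D=\tilde D$.

Since $R$ is symmetric, the subspace $\theta^1=\theta^2$ is invariant and contains $L$. On it,

$$
D(0\|\theta)=2\log\Big(\frac1m\sum_a e^{\theta^1(a)}\Big),
$$

and the same holds for $\tilde R$. By linear independence of exponentials, we may permute the indices of $\tilde R$ so that $\theta^1(a)=\tilde\theta^1(a)$ on $N$ for all $a$. By the proof of part (1), the two matrices now have the same colors.

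As $N$ is a link, $Q=\tilde Q$ on $N$. So $(R-\tilde R)\operatorname{softmax}(\theta^2)$ has equal entries for every $\theta\in L$. By linear independence again, the average of $R-\tilde R$ over a block depends only on the column color. By symmetry it depends only on the row color, so it is constant. The constant is $J(0)-\tilde J(0)=0$. ∎

**Proof of Proposition 4.2.** Index the actions by $(j,+),(j,-),(j,0)$ for $j=0,\dots,k$. With $e$ denoting unit vectors, let $s_j:=e_{j,+}-e_{j,-}$ and $r_j:=e_{j,+}+e_{j,-}-2e_{j,0}$. Define

$$
R:=s_0\mathbf 1^\top+\mathbf 1s_0^\top+\sum_{j<k}\big(s_{j+1}r_j^\top+r_js_{j+1}^\top\big),\qquad \tilde R:=R+3s_ks_k^\top .
$$

The entries of $R$ lie in $[-2,2]$, and its diagonal entry at $(0,+)$ is $2$. The entries of $\tilde R$ lie in $[-3,3]$, and its diagonal entry at $(k,+)$ is $3$.

For either matrix, the space of vectors constant on colors is closed under entrywise products and under multiplication by the matrix. Both matrices send $\mathbf 1$ to $3(k+1)s_0$. For $j<k$, both send the entrywise square of $s_j$ to $2s_0+2s_{j+1}$. By induction, every $s_j$ is constant on colors, so every action $(j,+)$ has a color of its own. The orbits of $\Phi$ form an equitable partition, so all symmetries fix these actions. The optimal equivariant returns are therefore $2$ and $3$.

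The softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. So for $\beta<1/3$ the logit response map of either game is a contraction. Its unique fixed point gives both agents the same distribution, which we call $x$ for $R$ and $\tilde x$ for $\tilde R$.

Let $\beta\le1/6$. The logits of $x$ are $\sum_j(u_js_j+v_jr_j)$, where

$$
u_0=\beta,\qquad u_{j+1}=\beta\,r_j^\top x,\qquad v_j=\beta\,s_{j+1}^\top x\quad(j<k),\qquad v_k=0 .
$$

We have $|s_j^\top x|=(x_{j,+}+x_{j,-})|\tanh u_j|\le|u_j|$. We also have $x_{j,+}+x_{j,-}=2x_{j,0}\,e^{3v_j}\cosh u_j$. Using $|p-q|\le\max(p,q)\,|\log(p/q)|$ and $\log\cosh u\le u^2/2$, we get $|r_j^\top x|\le6|v_j|+u_j^2$. Hence

$$
|u_{j+1}|\le6\beta^2|u_{j+1}|+\beta u_j^2,\qquad\text{so}\qquad|u_{j+1}|\le u_j^2/5 .
$$

Thus $\epsilon:=|s_k^\top x|\le\beta^{2^k}/5$. The Lipschitz bound gives $\|\tilde x-x\|_1\le3\beta\|\tilde x-x\|_1+3\beta\epsilon$, so $\|\tilde x-x\|_1\le\epsilon$. Finally,

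$$
|\tilde x^\top\tilde R\tilde x-x^\top Rx|\le6\epsilon+3\epsilon^2\le2\beta^{2^k}.\qquad∎
$$

## Appendix D: The SP curve need not determine the entropy curve

In the first round, six agents choose signs $a_1,a_2,a_3,b_1,b_2,b_3$. Let $f(u,v)$ be a polynomial of degree at most $3$ in each variable. We write $f^\sharp(a,b)$ for the result of replacing $u^j$ by the average of all products of $j$ distinct $a_i$, and $v^j$ by the corresponding average for the $b_i$. The first-round reward is $(3u+6v+\rho)^\sharp$, where

$$
\rho:=-u^2v+\tfrac34uv^2+\tfrac14u^3v^2 .
$$

In the second round, a seventh agent is active with probability $\big((1-v^2)/2\big)^\sharp$. Independently, an eighth is active with probability $\big((1+u^2)/8\big)^\sharp$. Each observes only whether it is active, and if so chooses a sign. The seventh earns its sign, and the eighth earns twice its sign.

Put $u=\tanh\beta$ and $v=\tanh2\beta$, so that $v(1+u^2)=2u$. This relation gives

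$$
\partial_u\rho=-\tfrac12uv,\qquad\partial_v\rho=uv,\qquad\rho=\tfrac12uv(v-u).
$$

Give the $a_i$ and the seventh agent the logits $\pm\beta$, and the others the logits $\pm2\beta$. Their mean signs are then $u$ and $v$. The centered $Q$-values are:

- $\pm1$ for the seventh agent and $\pm2$ for the eighth;
- $\pm\frac13(3+\partial_u\rho+\frac12uv)=\pm1$ for each $a_i$;
- $\pm\frac13(6+\partial_v\rho-uv)=\pm2$ for each $b_i$.

So this policy is stationary. Its return is

$$
3u+6v+\rho+\tfrac12(1-v^2)u+\tfrac14(1+u^2)v=3u+6v+\tfrac12v .
$$

In the second Dec-POMDP, drop $\rho$, never activate the seventh agent, and activate the eighth with probability $1/4$. The same logits are stationary and give the same return. So the SP curves agree above both thresholds.

With $\kappa(z):=z\tanh z-\log\cosh z$, the entropy curves differ by

$$
\tfrac12(1-v^2)\,\kappa(\beta)-\tfrac18(1-u^2)\,\kappa(2\beta).
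$$

This function is analytic in $\beta$ and negative for large $\beta$. It therefore vanishes on no interval, and the entropy curves are different.
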